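\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ps}{p_{\mathrm{succ}}}

\begin{document}

\title{Which Saddle Points Does the (1+1)-ES Overcome?\\
A Sharp Criterion for Separable Saddles of Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Glasmachers showed that the (1+1) evolution strategy (ES) with the $1/5$-success rule almost surely passes the saddle point of a non-degenerate quadratic function $\sum_i a_ix_i^2$. We determine exactly when this remains true for $\sum_i a_ix_i^{k_i}$ with arbitrary integer exponents $k_i\ge2$, and more generally for all separable saddle points of finite order, in every dimension. Let $k$, $K$ and $q$ be the smallest, the largest and the smallest odd exponent. The saddle captures the algorithm with positive probability if and only if all even powers have positive coefficients and $2(k-1)(K-2)<(q-2)(K+k-2)$. For example, $x_1^3+x_2^2$ is a trap, whereas $x_1^3+x_2^2+x_3^4$ is overcome almost surely. Without assuming separability, we prove that a saddle is overcome whenever its leading Taylor term has an isolated critical point. This settles the case of the monkey saddle.
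\end{abstract}

\section{Introduction}

Can an evolution strategy converge to a point that is not a local minimum? Regular points of smooth functions were excluded by Akimoto et al.\ \cite{akimoto2010}, and Glasmachers \cite{glas2020} proved the existence of a critical limit point of the (1+1)-ES under weak assumptions. Recently, He \cite{he} bounded the time that this algorithm needs to find a small gradient, and Gissler \cite{gissler} proved local linear convergence of a non-elitist ES to non-degenerate minima. These results do not determine which saddle points can be limits.

The closest earlier work is \cite{glas2021}. Its main theorem says that on a non-degenerate indefinite quadratic function, the (1+1)-ES almost surely gets below the level of the saddle. Singular Hessians are left open there, and the monkey saddle is named as a case that should be tractable. In the negative direction, \cite[Section~5.3]{glas2020} gives a degenerate saddle at which the success probabilities are summable, so that a run placed exactly in the saddle may never move. The second-order guarantees of \cite{lucchi} concern other random search methods and rely on negative curvature.

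Degenerate saddles have been studied for gradient flows \cite{achour} and for stochastic approximation. In the latter setting, Pemantle \cite{pem1991} and Karatapanis \cite{kara} found thresholds in dimension one: a point that attracts from one side is a possible limit when the noise is too weak to carry the process across it. We borrow this comparison of drift and noise, as well as the plan of \cite{pem1990}, where noise first moves the process away from a point and a martingale estimate then keeps it away. In those works the noise follows a prescribed schedule. The (1+1)-ES sets its own noise level, through a step size that reacts to all coordinates at once. Our main task is to find this level up to constant factors.

The outcome is a necessary and sufficient condition for a separable saddle of any finite order to be overcome. It extends the theorem of \cite{glas2021}, which we do not use in the proofs, and it also decides the critical case in which drift and noise have the same order.

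We study the same algorithm as \cite{glas2021}. It goes back to Kern et al.\ \cite{kern}.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: (1+1)-ES.} Given $f:\R^d\to\R$, $\alpha>1$, $m_0\in\R^d$ and $\sigma_0>0$, for $t=0,1,\dots$ draw an independent $\xi_t\sim\mathcal N(0,I)$, put $x_t=m_t+\sigma_t\xi_t$, and set
\[
(m_{t+1},\sigma_{t+1})=
\begin{cases}
(x_t,\ \alpha\sigma_t)&\text{if } f(x_t)\le f(m_t)\quad\text{(success)},\\
(m_t,\ \alpha^{-1/4}\sigma_t)&\text{otherwise}\quad\text{(failure)}.
\end{cases}
\]
\end{minipage}}
\end{center}

The probability of a success in the state $(m,\sigma)$ is denoted by $\ps(m,\sigma)$. All results hold for every $\alpha>1$.

\section{Saddle Points}

Throughout, $f$ is continuous, and we consider a critical point that is not a local minimum. For brevity we call it a saddle, even if it is a maximum. The algorithm is invariant under translations, orthogonal maps and the addition of constants to $f$. We therefore place the saddle at the origin and assume $f(0)=0$.

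The saddle is \emph{separable of finite order} if, in some orthonormal basis and in a neighborhood of the origin,
\[
f(x)=\sum_{i=1}^d g_i(x_i),\qquad g_i\in C^{k_i},\qquad g_i(u)=a_iu^{k_i}+o(|u|^{k_i}),
\]
with integers $k_i\ge2$ and coefficients $a_i\neq0$. Every saddle of a sum of non-constant real-analytic functions of the single coordinates is of this kind. The model case is
\[
f_{a,\mathbf k}(x)=\sum_{i=1}^d a_ix_i^{k_i},
\]
and \cite{glas2021} treats $k_1=\dots=k_d=2$. Put $k=\min_ik_i$ and $K=\max_ik_i$, and consider two conditions.
\begin{itemize}
\item[(T1)] $a_i>0$ whenever $k_i$ is even.
\item[(T2)] $2(k-1)(K-2)<(q-2)(K+k-2)$, where $q$ is the smallest odd exponent.
\end{itemize}
Under (T1) an odd exponent exists, because the origin is not a minimum. We call the saddle a \emph{trap} if both conditions hold. Here are some examples.

\begin{center}
\begin{tabular}{ll}
traps & not traps\\\hline
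$x_1^3+x_2^2$ & $x_1^3+x_2^2+x_3^4$\\
$x_1^5+x_2^4$ & $x_1^3+x_2^4$\\
$x_1^5+x_2^2+x_3^{100}$ & $x_1^5+x_2^2-x_3^{100}$\\
$x_1^7+x_2^4+x_3^{20}$ & $x_1^7+x_2^4+x_3^{22}$
\end{tabular}
\end{center}

The following heuristic explains (T2). The flattest coordinate converges most slowly. When it has size $r$, the gradient has size $r^{K-1}$, and the steepest coordinate limits the step size to $s=r^{(K-1)/(k-1)}$. Halving $r$ takes $r/s$ steps, whose noise adds up to $\sqrt{rs}$. Without noise, a coordinate with exponent $q$ would at this stage be at distance $r^{(K-2)/(q-2)}$ from the side on which it escapes. Condition (T2) says that this distance is of larger order than $\sqrt{rs}$. Our main result shows that this is the exact criterion.

\begin{theorem}\label{thm:main}
Let the origin be a separable saddle of finite order of $f$.
\begin{itemize}
\item[(a)] If it is not a trap, then $\Pr(m_t\to0)=0$ for every initial state with $m_0\ne0$. For $f=f_{a,\mathbf k}$ and such an initial state, almost surely $f(m_t)<0$ for all sufficiently large $t$.
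\item[(b)] If it is a trap, then $\Pr(m_t\to0)>0$ for every initial state with $f(m_0)>0$. For each $\varepsilon>0$, this probability is at least $1-\varepsilon$ on a non-empty open set of initial states.
\end{itemize}
\end{theorem}

The second result does not require separability.

\begin{theorem}\label{thm:hom}
Let $P$ be a homogeneous polynomial of degree $n\ge2$ that takes a negative value and has no critical point other than $0$. Let $f$ be $C^1$ near $0$ with $\nabla f(x)=\nabla P(x)+o(\|x\|^{n-1})$. Then $\Pr(m_t\to0)=0$ for every initial state. For $f=P$, almost surely $f(m_t)<0$ for all sufficiently large $t$.
\end{theorem}

The case $f=P$, $n=2$ is the theorem of \cite{glas2021}, and $P=x_1^3-3x_1x_2^2$ is the monkey saddle.

On the basis of simulations, \cite[Section~5.2]{glas2020} suggests that saddles with a positive success rate are harmless. Theorem~\ref{thm:hom} confirms this for a large class. In general, however, the success rate in the saddle itself is no guarantee.

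\begin{corollary}\label{cor}
For each $\varepsilon>0$ there is an $f\in C^\infty(\R^2)$ with a saddle at $0$ such that $\ps(0,\sigma)\ge1-\varepsilon$ for all $\sigma$, and yet $\Pr(m_t\to0)\ge1-\varepsilon$ on a non-empty open set of initial states.
\end{corollary}

\section{Preliminaries}

We write $\Pr_t$ and $\E_t$ for conditioning on $\xi_0,\dots,\xi_{t-1}$. For a single step from $(m,\sigma)$, the offspring is $x=m+\sigma\xi$, and primes on state variables refer to the next state. The letter $Z$ denotes a standard normal variable and $\varphi$ its density. Constants $c,C>0$ may change from line to line. They may depend on $f$, $\alpha$ and fixed parameters, but never on the state.

We use two theorems of L\'evy. The zero-one law states that $\Pr_t(A)\to\one_A$ almost surely for every event $A$ determined by the run. The conditional Borel--Cantelli lemma states that events $A_t$, determined by $\xi_0,\dots,\xi_t$, occur infinitely often if and only if $\sum_t\Pr_t(A_t)=\infty$, up to a null set. Also, the strong law for bounded martingale differences shows that, almost surely,
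\begin{equation}\label{eq:lln}
\ps(m_t,\sigma_t)\to\tfrac12\quad\text{implies}\quad\sigma_t\to\infty .
\end{equation}

The first lemma makes convergence to a saddle a local question.

\begin{lemma}\label{lem:local}
Almost surely on $\{m_t\to0\}$, we have $f(x_t)\ge0$ for all $t$, $\sigma_t\to0$, and $x_t\to0$.
\end{lemma}

\begin{proof}
The first claim holds because $f(m_t)$ is non-increasing and tends to $0$. Fix $\varepsilon>0$ and a ball $U\subset B(0,\varepsilon/4)$ on which $f<0$. No offspring lies in $U$, so $\sum_t\Pr_t(x_t\in U)<\infty$. Hence $\sigma_t$ visits each compact subset of $(0,\infty)$ finitely often. As $\log\sigma_t$ has bounded increments, $\sigma_t$ tends to $0$ or to $\infty$.

In the second case, successes have lower frequency at least $1/5$, and all late successes satisfy $\|x_t\|\le1$. But $\Pr_t(\|x_t\|\le1)\to0$, so these events have frequency zero by the strong law. Therefore $\sigma_t\to0$.

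For $\|m\|\le\varepsilon/8$ and small $\sigma$,
\[
\Pr(\|x\|\ge\varepsilon)\le e^{-\varepsilon^2/(4\sigma^2)}\le\Pr(x\in U).
\]
Thus $\|x_t\|\ge\varepsilon$ happens only finitely often.
\end{proof}

This already suffices for the homogeneous case.

\begin{proof}[Proof of Theorem~\ref{thm:hom}]
Let $U$ be a closed ball on which $P<0$. Since $f=P+o(\|x\|^n)$, we have $f<0$ on $\sigma U$ for small $\sigma$. If $\|m\|\le L\sigma$, then $\Pr(x\in\sigma U)\ge c_L>0$. By Lemma~\ref{lem:local} and Borel--Cantelli, $\|m_t\|/\sigma_t\to\infty$ almost surely on $\{m_t\to0\}$. Consequently, uniformly for bounded $\xi$,
\begin{equation}\label{eq:lin}
\frac{f(m_t+\sigma_t\xi)-f(m_t)}{\sigma_t\|m_t\|^{n-1}}=\nabla P\Big(\frac{m_t}{\|m_t\|}\Big)\cdot\xi+o(1).
\end{equation}
As $\|\nabla P\|\ge c$ on the unit sphere, $\ps(m_t,\sigma_t)\to1/2$. By \eqref{eq:lln}, this contradicts $\sigma_t\to0$.

For $f=P$ these steps need no smallness. On the event that $f(m_t)\ge0$ for all $t$, they give $\|m_t\|/\sigma_t\to\infty$, \eqref{eq:lin}, and $\sigma_t\to\infty$. Then $f(m_t)\le f(m_0)=o(\sigma_t\|m_t\|^{n-1})$, so $\Pr_t(f(x_t)<0)\to1/2$. By Borel--Cantelli the event is null.
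\end{proof}

We turn to separable saddles. By reflecting coordinates we arrange $a_i>0$ for odd $k_i$. Next we replace $g_i(u)$ by
\[
a_iu^{k_i}+\chi(u/\varepsilon)\big(g_i(u)-a_iu^{k_i}\big),
\]
where $\chi$ is a smooth cutoff function equal to one near $0$. For small $\varepsilon$, Taylor's theorem gives
\begin{equation}\label{eq:std}
\frac12\le\frac{g_i^{(l)}(u)}{(a_iu^{k_i})^{(l)}}\le2\qquad(u\neq0,\ l=0,1,2).
\end{equation}
From now on $f=\sum_ig_i(x_i)$ on all of $\R^d$, with \eqref{eq:std}. This \emph{modified function} agrees with the original one near $0$, and it equals $f_{a,\mathbf k}$ in the model case. We return to the original function in the proof of Theorem~\ref{thm:main}.

For a state $(m,\sigma)$ define
\[
F=f(m),\qquad G=\max_i|m_i|^{k_i},\qquad D_i=\sigma(|m_i|+\sigma)^{k_i-1},\qquad D=\sum_iD_i .
\]
A subscript $t$ or $0$ denotes the value at that time, and $m_{t,i}$ is the $i$-th coordinate of $m_t$. A coordinate \emph{leads} if it attains the maximum $G$. We have $F\le CG$ and $D\ge\sigma^k$, and \eqref{eq:std} gives
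\begin{equation}\label{eq:inc}
|g_i(m_i+\sigma u)-g_i(m_i)|+\sigma|g_i'(m_i+\sigma u)|\le CD_i(1+|u|)^K .
\end{equation}
For $\sigma\le1$ and every $\eta>0$, Young's inequality gives
\begin{equation}\label{eq:young}
D\le\eta G+C_\eta\sigma^k .
\end{equation}

The next lemma describes the distribution of the offspring's value. Its first estimate is an elementary variant of the Carbery--Wright inequality \cite{cw}. Part (c) is a quantitative counterpart of \cite[Lemma~2]{glas2021}.

\begin{lemma}\label{lem:prob}
Let $R$ be the sum of some of the terms $g_j(x_j)$, and let $I$ be an interval of length $|I|$.
\begin{itemize}
\item[(a)] For each $j$ occurring in $R$,
\[
\Pr(R\in I)\le C(|I|/D_j)^{1/K}\quad\text{and}\quad\Pr(R\in I)\le\Pr\big(|Z|\le C|I|^{1/k_j}/\sigma\big).
\]
\item[(b)] If $I\subset[w,\infty)$ with $w>0$, then $\Pr(R\in I)\le C(1+\|m\|/\sigma)|I|/w$.
\item[(c)] If $\|m\|\le1$ and $\sigma\le c\|\nabla f(m)\|^{1/(k-1)}$, then $\ps(m,\sigma)\ge2/5$.
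\end{itemize}
\end{lemma}

\begin{proof}
(a) Condition on all coordinates except $x_j$. For $u,v$ of the same sign,
\[
|g_j(u)-g_j(v)|\ge c|u-v|\max(|u|,|v|)^{k_j-1}.
\]
So the values of $x_j$ with $R\in I$ form a set of measure at most $C|I|^{1/k_j}$, which gives the second bound. Put $w=|m_j|+\sigma$ and let $0<\eta\le1$. The part of that set outside $[-\eta w,\eta w]$ has measure at most $C|I|(\eta w)^{1-k_j}$, and hence probability at most $C\eta^{1-K}|I|/D_j$. The density of $x_j$ on $[-w/4,w/4]$ is at most $C/w$, so $\Pr(|x_j|\le\eta w)\le C\eta$. Take $\eta=(|I|/D_j)^{1/K}$. If this exceeds one, the claim is trivial.

(b) By \eqref{eq:std}, the function $e_j=g_j/g_j'$, with $e_j(0)=0$, is Lipschitz. Moreover $\sum_je_j(x_j)\partial_jR=R$. Let $\psi(v)$ be the length of $I\cap(-\infty,v]$. Gaussian integration by parts yields
\begin{align*}
w\Pr(R\in I)\le\E[R\psi'(R)]&=\sum_j\E\Big[\psi(R)\Big(\frac{e_j(x_j)\xi_j}{\sigma}-e_j'(x_j)\Big)\Big]\\
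&\le C|I|(1+\|m\|/\sigma).
\end{align*}

(c) Put $s=\|\nabla f(m)\|^{1/(k-1)}\le C$. Since $|m_i|^{k_i-1}\le Cs^{k-1}$ and $\frac{k_i-2}{k_i-1}\ge\frac{k-2}{k-1}$, we have $(|m_i|+\sigma)^{k_i-2}\le Cs^{k-2}$ for $\sigma\le s$. By Taylor's theorem,
\[
|f(x)-F-\sigma\nabla f(m)\cdot\xi|\le C\,\frac\sigma s\,\sigma\|\nabla f(m)\|(1+\|\xi\|)^K .
\]
Thus $\ps\to1/2$ uniformly as $\sigma/s\to0$.
\end{proof}

\section{Drift of the State}

We need two kinds of drift estimates. The first concerns a single coordinate,
\[
b_i=\E[m_i'-m_i],\qquad|b_i|\le\sigma .
\]
The second concerns the potential
\[
\Psi=(F+\varepsilon_0D)\,\one\{F\ge0\}
\]
with a small constant $\varepsilon_0>0$. Potentials that combine progress with a step size term are standard \cite{akimoto2018}. The alternative behind Lemma~\ref{lem:pot}, that steps either fail often or make progress, is also used in \cite{he}. Passing to concave powers is {\L}ojasiewicz's device \cite{loj}.

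\begin{lemma}\label{lem:coord}\leavevmode
\begin{itemize}
\item[(a)] We have $|b_i|\le C\sigma(D_i/D)^{1/K}$. If $F>0$, then also $|b_i|\le C(\sigma+\|m\|)D_i/F$.
\item[(b)] If $k_i$ is even and $a_i<0$, then $m_ib_i\ge-\omega(m_i)\sigma^2$ for a function $0\le\omega\le1$ with $\omega(u)\to0$ as $u\to0$.
\item[(c)] If $k_i$ is odd, then $b_i\le0$. If in addition (T1) holds, $m_i>0$ and $\ps\ge p_0>0$, then $b_i\le-c\sigma D_i/D$, where $c$ depends on $p_0$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:pot}
For a suitable $\varepsilon_0$, every $\beta\in(0,1]$ and every stopping time $\tau$, on $\{\tau<\infty\}$ we have
\begin{equation}\label{eq:budget}
\E_\tau\sum_{t\ge\tau,\ F_t\ge0}\Psi_t^{\beta-1}D_t\le\frac C\beta\,\Psi_\tau^\beta .
\end{equation}
Moreover, almost surely either $m_t\to0$ or $F_t<0$ for some $t$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:coord}]
Let $R=\sum_{j\ne i}g_j(x_j)$. The success probability given $\xi_i=u$ is
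\[
\pi(u)=\Pr\big(R\le F-g_i(m_i+\sigma u)\big),
\]
and
\[
b_i=\sigma\,\E\big[Z(\pi(Z)-\pi(0))\big]=\sigma\int_0^\infty u\big(\pi(u)-\pi(-u)\big)\varphi(u)\,du .
\]

(a) The quantity $|\pi(u)-\pi(0)|$ is the probability that $R$ lies between $F-g_i(m_i)$ and $F-g_i(m_i+\sigma u)$. The length of this interval is bounded by \eqref{eq:inc}. The first claim is trivial if $D_i\ge D/2$. Otherwise apply Lemma~\ref{lem:prob}(a) to some $j\neq i$ with $D_j\ge D/(2d)$.

For the second claim it suffices to show
\[
|\pi(u)-\pi(0)|\le C(1+\|m\|/\sigma)(1+|u|)^KD_i/F .
\]
If $g_i(m_i)$ and $g_i(m_i+\sigma u)$ are both at most $F/2$, this is Lemma~\ref{lem:prob}(b). If not, then $F\le C(|m_i|+\sigma)^{k_i}(1+|u|)^K$, and the right-hand side exceeds one for a suitable $C$.

(b) By symmetry let $m_i>0$, and fix $\Lambda\ge1$. We claim that $g_i(m_i+v)\le g_i(m_i-v)$ for $0\le v\le\Lambda m_i$, provided that $\Lambda=1$ or that $m_i$ is small enough depending on $\Lambda$. For $v\le m_i$ this follows from monotonicity. For larger $v$ it follows from $g_i(u)\sim a_iu^{k_i}$ and $\frac{v+m_i}{v-m_i}\ge\frac{\Lambda+1}{\Lambda-1}$. Hence
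\[
b_i\ge-\sigma\int_{\Lambda m_i/\sigma}^\infty u\varphi(u)\,du\ge-\frac{\sigma^2}{\Lambda m_i}.
\]

(c) Here $g_i$ is increasing, so $\pi$ is non-increasing and $b_i\le0$. Choose $L\ge1$ with $\Pr(Z<-L)\le p_0/2$. Then $\pi(-L)\ge p_0/2$. Under (T1), each $g_j(x_j)$ exceeds $g_j(m_j)$ with probability at least $1/2$, so $\pi(L)\le1-2^{-d}$. The interval
\[
I=\big(F-g_i(m_i+\sigma L),\ F-g_i(m_i-\sigma L)\big]
\]
has length at least $cD_i$, and
\[
-b_i\ge c\sigma\big(\pi(-L)-\pi(L)\big)=c\sigma\Pr(R\in I).
\]
Put $p_1=\frac12\min(p_0/2,2^{-d})$. If $\Pr(R\in I)\ge p_1$, we are done. Otherwise $R$ lies on each side of $I$ with probability at least $p_1$. Fix a cube $Q$ with $\Pr(\xi\notin Q)\le p_1/2$, and define $\psi$ as in the proof of Lemma~\ref{lem:prob}(b). As a function of $\xi\in Q$, $\psi(R)$ takes each of the values $0$ and $|I|$ on a set of volume at least $c$. The $L^1$ Poincar\'e inequality on $Q$ and \eqref{eq:inc} give
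\[
c|I|\le\int_Q\|\nabla_\xi\psi(R)\|\,d\xi\le CD\Pr(R\in I).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
Let $F\ge0$ and $p=\Pr(0\le f(x)\le F)$. A failure gives $D'\le\alpha^{-1/4}D$, and a success gives $D'\le\alpha^K(1+\|\xi\|)^KD$. By Cauchy--Schwarz,
\[
\E[D'\one\{F'\ge0\}]\le(\alpha^{-1/4}+C\sqrt p)D .
\]
There is a constant $p_2>0$ such that this is at most $(1-c)D$ for $p\le p_2$. For $p>p_2$, Lemma~\ref{lem:prob}(a) shows that $0\le f(x)\le F-cD$ has probability at least $p_2/2$, so $\E[F'\one\{F'\ge0\}]\le F-cD$. For small $\varepsilon_0$, both cases give $\E\Psi'\le\Psi-cD$. By concavity,
\[
\E(\Psi')^\beta\le\Psi^\beta-c\beta\Psi^{\beta-1}D,
\]
and summation proves \eqref{eq:budget}.

Now suppose that $F_t\ge0$ for all $t$. By \eqref{eq:budget} with $\beta=1$ and by \eqref{eq:inc}, almost surely $\sigma_t\to0$ and each sequence $g_i(m_{t,i})$ has finite total variation. If one of their limits is non-zero, then $m_t$ eventually stays in a compact set without critical points. Then $\ps\to1/2$, contrary to \eqref{eq:lln}. So all limits vanish, and $m_t\to0$.
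\end{proof}

We now convert \eqref{eq:budget} into a bound on step sizes. For an exponent $J\in\{k_1,\dots,k_d\}$, let $\Omega_J$ be the set of states with
\[
\|m\|\le1,\qquad\sigma\le1,\qquad F>0,\qquad G\le C_0(F+\sigma^k)
\]
in which a coordinate of exponent at most $J$ leads. Here $C_0$ is a sufficiently large constant depending only on $f$ and $\alpha$. On $\Omega_J$, \eqref{eq:young} gives
\begin{equation}\label{eq:size}
c(F+\sigma^k)\le\Psi\le C(F+\sigma^k)\le C,\qquad\sigma+\|m\|\le C\Psi^{1/K}.
\end{equation}
In particular, $F\ge c\Psi$ if $\sigma^k\le F$, and $D\ge c\Psi$ otherwise.

The leading coordinate gives $D\ge\sigma G^{1-1/J}\ge c\sigma F^{1-1/J}$, and $D\ge\sigma^J$ gives $D\ge\sigma D^{1-1/J}$. So $D\ge c\sigma\Psi^{1-1/J}$. Writing $\sigma^2=\sigma^{\frac{k-2}{k-1}}(\sigma^k)^{\frac1{k-1}}$, we obtain on $\Omega_J$
\begin{equation}\label{eq:sigma}
\sigma\le C\Psi^{1/J-1}D,\qquad\sigma^2\le C\Psi^{\theta_J-1}D,\qquad\theta_J=\frac{J+k-2}{J(k-1)}\in\Big[\frac2J,\frac2k\Big].
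\end{equation}
By \eqref{eq:budget}, the expected sum of all future $\sigma_t^2$ within $\Omega_J$ is therefore at most $C\Psi^{\theta_J}$.

\section{Noise versus Drift}

\subsection{Escape}

In this subsection we assume that $\Pr(m_t\to0)>0$ for some initial state with $m_0\neq0$, and we derive (T1) and (T2). We begin by selecting states from which convergence is nearly certain.

\begin{lemma}\label{lem:select}
There are an index $j$, with exponent $J=k_j$, and a sequence of initial states along which $j$ leads, $r:=|m_{0,j}|\to0$, $\sigma_0^k=o(r^J)$, and the probability of
\[
B=\{m_t\to0,\text{ and all states lie in }\Omega_J\}
\]
tends to one.
\end{lemma}

\begin{proof}
Let $A=\{m_t\to0\}$. Almost surely no offspring lies in the null set $\{f=0\}$. On $A$ there are thus infinitely many successes, and $F_t>0$ for all $t$. Also $\sigma_t\to0$ by Lemma~\ref{lem:local}.

On $A$, the term $g_i$ of a coordinate that leads at time $t$ has total variation at least $cG_t$ after that time. By \eqref{eq:inc}, \eqref{eq:budget} and Markov's inequality, $\Pr_t(A)\le C\Psi_t/G_t$. The zero-one law gives $G_t\le2C\Psi_t$ eventually on $A$. By \eqref{eq:young}, this implies $G_t\le C_0(F_t+\sigma_t^k)$ if $C_0$ is large enough.

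Among the coordinates that lead infinitely often, take one with the largest exponent. This shows that, for some deterministic $j$ and $n$, the event
\[
A^*=A\cap\{j\text{ leads infinitely often, and }(m_t,\sigma_t)\in\Omega_{k_j}\text{ for all }t\ge n\}
\]
has positive probability. For $t\ge n$, the probability of $B$ for a run started in $(m_t,\sigma_t)$ is at least $\Pr_t(A^*)$, which tends to one on $A^*$.

It remains to make the step size small. Fix $\eta>0$, and call a time \emph{good} if $j$ leads and $\sigma_t^k\le\eta F_t$. Start in a state with $F>0$ in which $j$ leads. Repeated failures produce a good time, unless a success comes first. The step sizes used on the way form a geometric sequence above $(\eta F)^{1/k}$. By the second bound of Lemma~\ref{lem:prob}(a) with $I=[0,F]$, the run reaches a good time or the set $\{f<0\}$ with probability at least
\[
c_\eta=\prod_{l\ge0}\Pr\big(|Z|>C\eta^{-1/k}\alpha^{-l/4}\big)>0 .
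\]
Fix $n'$. On $A^*$ we have $\Pr_t(A)\to1$, so the conditional probability that there is a good time after $n'$ exceeds $c_\eta/2$ for infinitely many $t$. By the zero-one law, such a time exists almost surely on $A^*$. This holds for all $n'$ and all rational $\eta>0$. Since $F\le CG$, we can select the required states along a single run in $A^*$.
\end{proof}

All limits in the rest of this subsection are taken along this sequence of initial states, and $o_P$ and $O_P$ denote bounds in probability. Let $T$ be the first exit time from $\Omega_J$, and put
\[
z_t=m_{t,j},\qquad s=r^{\frac{J-1}{k-1}},\qquad N=\sqrt{rs}=r^{J\theta_J/2},\qquad S=\sum_{t<T}\sigma_t^2 .
\]
We have $\Psi_0\le Cr^J$. Hence \eqref{eq:budget} and \eqref{eq:sigma} give
\begin{equation}\label{eq:noise}
\E S\le CN^2,\qquad\E\sum_{t<T}D_t\le Cr^J,\qquad\sigma_0=o(N),\qquad N\le r .
\end{equation}
If $J>k$, then $N=o(r)$. We will use the following observation twice.
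\begin{itemize}
\item[(M)] If martingales $M$ with $M_0=0$ satisfy $\sup_t\E M_t^2\le C\ell^2$ and $M_\infty^+=o_P(\ell)$, then $\sup_t|M_t|=o_P(\ell)$.
\end{itemize}
Indeed, uniform integrability gives $\E|M_\infty|=2\E M_\infty^+=o(\ell)$, and Doob's inequality applies.

The next lemma shows that $N$ is also a lower bound on the noise. The two lemmas after it turn this into conditions on the saddle.

\begin{lemma}\label{lem:lower}
Suppose that $S=o_P(r^2)$. Then, with probability tending to one, $\sum_{t\ge t_1}\sigma_t^2\ge cN^2$ holds for all $t_1$ with $|z_{t_1}|\ge r/2$. In particular, $S=o_P(N^2)$ is impossible.
\end{lemma}

\begin{lemma}\label{lem:T1}
Condition (T1) holds, and $J=K$.
\end{lemma}

\begin{lemma}\label{lem:T2}
Condition (T2) holds.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $Y_t=|z_t|+\lambda\sigma_t$ with $\lambda=1/(\alpha^{1/4}-1)$. Suppose that $t<T$ and $|z_t|\ge r/4$, so that $\|\nabla f(m_t)\|\ge cs^{k-1}$. If $\sigma_t\le cs$, then Lemma~\ref{lem:prob}(c) and Jensen's inequality give $\E_t\sigma_{t+1}\ge\alpha^{1/4}\sigma_t$, and $Y$ has non-negative drift. Otherwise its drift is at least $-(1+\lambda)\sigma_t$. In both cases the drift is at least $-C\sigma_t^2/s$.

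Let $M$ be the martingale part of $Y_{t\wedge T}$. Its predictable quadratic variation is at most $CS=o_P(r^2)$. Stopping just before this variation exceeds a small multiple of $r^2$ and applying Doob's inequality shows $\sup_t|M_t|=o_P(r)$.

On $B$, there is a first time $t_2>t_1$ with $|z_{t_2}|<r/4$, and
\[
-\frac r4+\lambda\sqrt S\ \ge\ Y_{t_2}-Y_{t_1}\ \ge\ -\frac Cs\sum_{t\ge t_1}\sigma_t^2-2\sup_t|M_t| .
\]
This proves the first claim. For the second, take $t_1=0$ and recall that $N\le r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:T1}]
Suppose not. Then there is an index $i$ such that either $k_i$ is even and $a_i<0$, or $k_i=K>J$. Write $y_t=m_{t,i}$ and $\Delta y_t=y_{t+1}-y_t$, and let $b_t$ be the drift of this coordinate. Put
\[
\ell=N+|y_0|\to0,\qquad W(y)=\sqrt{y^2+\ell^2}.
\]

\emph{Step 1: the drift towards zero is negligible.} We claim that
\begin{equation}\label{eq:neutral}
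\sum_{t<T}\big(W'(y_t)b_t\big)^-=o_P(\ell).
\end{equation}
In the first case, Lemma~\ref{lem:coord}(b) bounds the sum by $S\sup_y\omega(y)/W(y)$. The supremum is $o(1/\ell)$, as one sees by splitting at $|y|=\sqrt\ell$. So \eqref{eq:noise} gives the claim.

In the second case put $\beta=(1/J-1/K)/K$. We use Lemma~\ref{lem:coord}(a), \eqref{eq:size} and \eqref{eq:sigma}. On $\Omega_J$ we have $D_i\le C\sigma(|y|+\sigma)\Psi^{1-2/K}$. If $\sigma^k\le F$, then
\[
|b_i|\le C(|y|+\sigma)\sigma\Psi^{-1/K}\le C(|y|+\sigma)\Psi^{1/J-1/K-1}D .
\]
If $\sigma^k>F$, then $D\ge c\Psi$ and $D_i/D\le C\sigma\Psi^{-1/K}\le C\Psi^{1/J-1/K}$, so $|b_i|\le C\sigma\Psi^\beta\le C\sigma\Psi^{\beta-1}D$. In either situation,
\[
|b_t|\le(|y_t|+\sigma_t)\kappa_t,\qquad\kappa_t=C\Psi_t^{\beta-1}D_t,
\]
and $\kappa=\sum_{t<T}\kappa_t=o_P(1)$ by \eqref{eq:budget}. The martingale part of $y_{t\wedge T}$ is uniformly $O_P(N)$ by \eqref{eq:noise}. The running maximum $y^*$ of $|y_{t\wedge T}|$ therefore satisfies
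\[
y^*\le|y_0|+O_P(N)+\kappa\,(y^*+\sqrt S)
\]
at all times. Hence $\sup_t|y_{t\wedge T}|=O_P(\ell)$ and $\sum_{t<T}|b_t|=o_P(\ell)$. As $|W'|\le1$, this proves \eqref{eq:neutral}.

\emph{Step 2: the coordinate hardly moves.} By convexity,
\[
Q_t=W(y_{t+1})-W(y_t)-W'(y_t)\Delta y_t\ge0 .
\]
Decompose $W(y_{n\wedge T})-\ell=M_n+U_n-E_n$, where, with sums over $t<n\wedge T$,
\begin{gather*}
M_n=\sum W'(y_t)(\Delta y_t-b_t),\qquad E_n=\sum(W'(y_t)b_t)^-,\\
U_n=W(y_0)-\ell+\sum Q_t+\sum(W'(y_t)b_t)^+\ge0 .
\end{gather*}
On $B$ we have $W(y_n)-\ell\to0$, so $M_\infty+U_\infty=E_\infty=o_P(\ell)$. Also $\E M_n^2\le\E S\le C\ell^2$. By (M), $\sup_n|M_n|=o_P(\ell)$. It follows that $U_\infty=o_P(\ell)$, and then that $\sup_n|y_{n\wedge T}|=o_P(\ell)$. In particular $\ell\sim N$. Since $W''\ge1/(3\ell)$ on $[-\ell,\ell]$, with probability tending to one
\begin{equation}\label{eq:qv}
\sum_{t<T}(\Delta y_t)^2\le6\ell\,U_\infty=o_P(N^2).
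\end{equation}

\emph{Step 3: the step sizes are too small.} For $0<\eta\le1$,
\[
\sigma_{t+1}^2\le\alpha^{-1/2}\sigma_t^2+\alpha^2\sigma_t^2\one\{|\xi_{t,i}|\le\eta\}+\alpha^2\eta^{-2}\min\{(\Delta y_t)^2,\sigma_t^2\}.
\]
A small fixed $\eta$ gives
\[
\E_t\sigma_{t+1}^2\le(1-c)\sigma_t^2+C\,\E_t\min\{(\Delta y_t)^2,\sigma_t^2\}.
\]
Let $\tau$ be the minimum of $T$ and the first $n$ with $\sum_{t<n}\sigma_t^2>N^2$, and put $S^*=\sum_{t<\tau}\sigma_t^2$. Once $\sigma_0\le N$, we have $S^*\le(1+\alpha^2)N^2$. Summing over $t<\tau$ and using \eqref{eq:qv} with bounded convergence,
\[
c\,\E S^*\le\sigma_0^2+C\,\E\min\Big\{\sum_{t<T}(\Delta y_t)^2,\ S^*\Big\}=o(N^2).
\]
As $S=S^*$ whenever $S^*\le N^2$, we get $S=o_P(N^2)$. This contradicts Lemma~\ref{lem:lower}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:T2}]
If $K=k$, then Theorem~\ref{thm:hom} with $P=f_{a,\mathbf k}$ excludes convergence to $0$. So $J=K>k$. Then $N=o(r)$, and Lemma~\ref{lem:lower} applies. Suppose that (T2) fails, which means
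\begin{equation}\label{eq:notT2}
N^{q-2}\ge r^{K-2}.
\end{equation}
Let $y_t=m_{t,i}$ be a coordinate of exponent $q$, with drift $b_t\le0$.

\emph{Step 1: drift brings $y_t$ down to order $N$.} Let $\lambda=\Lambda N$ with $\Lambda\ge1$. The constants in this step do not depend on $\Lambda$. Let $\tau$ be the minimum of $T$ and the first time with $y_t\le\lambda$. Fix $p_0>0$ with $p_0\alpha+\alpha^{-1/4}<1$, and let $\iota_t$ be the indicator of $\ps(m_t,\sigma_t)\ge p_0$.

Define $X(y)=-y^{2-q}$ for $y\ge\lambda$, and continue it by its tangent for $y<\lambda$. This function is concave. For $t<\tau$, Lemma~\ref{lem:coord}(c) gives
\[
\E_t[X(y_{t+1})-X(y_t)]\le X'(y_t)b_t\le-c\,\iota_t\sigma_t^2/D_t .
\]
If $\tau>0$, the overshoot of $y_{t\wedge\tau}$ below $\lambda$ is at most $\sup_{t<T}|\Delta y_t|$, whose mean is at most $(\E S)^{1/2}\le C\lambda$. Therefore
\[
\E\sum_{t<\tau}\iota_t\sigma_t^2/D_t\le C\lambda^{2-q}.
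\]
By Cauchy--Schwarz, \eqref{eq:noise} and \eqref{eq:notT2},
\[
\E\sum_{t<\tau}\iota_t\sigma_t\le C(\lambda^{2-q}r^K)^{1/2}\le C\Lambda^{-1/2}r .
\]
The choice of $p_0$ gives $\E_t\sigma_{t+1}\le(1-c)\sigma_t+C\iota_t\sigma_t$, and hence
\[
\E\sum_{t<\tau}|z_{t+1}-z_t|\le\E\sum_{t<\tau}\sigma_t\le C\sigma_0+C\Lambda^{-1/2}r .
\]
On $B$ we have $\tau<\infty=T$. We can thus fix $\Lambda$ so large that the event
\[
B_1=\{\tau<T,\ |z_\tau|\ge r/2\}
\]
eventually has probability at least $1/2$. On $B_1$ we have $y_\tau\le\Lambda N$.

\emph{Step 2: noise carries $y_t$ across zero.} Let $V_n$ be the sum of $\sigma_t^2$ over the successful iterations $t\in[\tau,n)$. On $B\cap B_1$ there is a first success $t_1\ge\tau$, and $z_{t_1}=z_\tau$. Step sizes decay geometrically between successes, so $\sum_{t\ge t_1}\sigma_t^2\le CV_\infty$. By Lemma~\ref{lem:lower}, there is a constant $c_1>0$ such that $v=c_1N^2$ satisfies
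\[
\Pr(B_1,\ V_\infty\le v)\to0 .
\]
Define
\[
H(y,V)=\Pr\big(y+\sqrt{(v-V)^+}\,Z\le-N\big).
\]
Consider $H(y_t,V_t)$ for $t\ge\tau$, stopped as soon as $y_t\le-N$ or $V_t\ge v$. We show that it is a submartingale. A failure leaves it unchanged. Given a success, $\xi_{t,i}$ has a density proportional to $\pi\varphi$, with the non-increasing function $\pi$ from the proof of Lemma~\ref{lem:coord}. The function $H$ is non-increasing in $y$, and two non-increasing functions of $Z$ are non-negatively correlated. So the conditional mean of the next value is at least
\[
\E H(y+\sigma Z,V+\sigma^2)=\Pr\big(y+\sqrt{\max(v-V,\sigma^2)}\,Z\le-N\big)\ge H(y,V),
\]
where the last step uses $y>-N$.

On $B_1$ this submartingale starts at a value of at least
\[
c_2=\Pr\big(Z\le-(\Lambda+1)/\sqrt{c_1}\big)>0 .
\]
It is bounded by one, and its limit is zero unless $y_t\le-N$ for some $t$ or $V_\infty\le v$. The first time $\rho$ with $y_\rho\le-N$ therefore satisfies $\Pr(\rho<\infty)\ge c_2/2-o(1)$.

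\emph{Step 3: a crossing contradicts $\Pr(B)\to1$.} The martingale
\[
M_n=-\sum_{\rho\le t<n\wedge T}(\Delta y_t-b_t)
\]
has $\E M_n^2\le CN^2$. It vanishes if $\rho=\infty$. On $B\cap\{\rho<\infty\}$ we have $M_\infty\le-N$, because $y_t\to0$ and $b_t\le0$. So $M_\infty^+=0$ on $B$, and (M) gives $M_\infty=o_P(N)$. This forces $\Pr(\rho<\infty)\to0$, contrary to Step~2.
\end{proof}

\subsection{Capture}

Now assume (T1) and (T2). The second condition allows us to fix $\mu$ with
\[
\frac1q\le\frac{K-2}{K(q-2)}<\mu<\frac{\theta_K}2\le\frac1k .
\]
We show that the coordinates with odd exponent stay above a constant fraction of the barrier $h_t=\min_{n\le t}\Psi_n^\mu$.

\begin{lemma}\label{lem:trap}
Fix $\eta\in(0,1/4]$, and consider initial states with $m_{0,i}>\Psi_0^\mu$ for all odd $k_i$. With a probability that tends to one uniformly as $\Psi_0\to0$, we have $m_t\to0$ and, for all $t$ and all odd $k_i$,
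\[
m_{t,i}\ge(1-\eta)h_t,\qquad\|x_t-m_t\|\le\eta h_t,\qquad G_t\le C\Psi_0 .
\]
\end{lemma}

\begin{proof}
Let $O$ be the set of states with $\|m\|\le1$, $\sigma\le1$, and $m_i>0$ for all odd $k_i$. The last condition makes all terms $g_i(m_i)$ non-negative, so $F\ge cG>0$. Thus $O\subset\Omega_K$ for large $C_0$, and the initial state is in $O$ for small $\Psi_0$. Let $T$ be the exit time from $O$, and put
\[
\nu=\min\Big\{\frac{\theta_K}2,\ \mu(q-1)-\frac{K-2}K\Big\}>\mu .
\]
For a state in $O$ and odd $k_i$, we claim that
\begin{equation}\label{eq:smalldrift}
m_i\le\Psi^\mu\quad\text{implies}\quad|b_i|\le C\Psi^{\nu-1}D .
\end{equation}
Indeed, $\sigma\le C\Psi^{1/k}\le C\Psi^\mu$, so $D_i\le C\sigma\Psi^{\mu(q-1)}$. If $\sigma^k\le F$, then Lemma~\ref{lem:coord}(a), \eqref{eq:size} and \eqref{eq:sigma} give $|b_i|\le C\Psi^{2/K-2+\mu(q-1)}D$. Otherwise $D\ge c\Psi$, and $|b_i|\le\sigma\le C\Psi^{1/k-1}D$. This proves \eqref{eq:smalldrift}.

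For $n\ge0$ let $\tau_n$ be the first $t<T$ with $\Psi_t\le2^{-n}\Psi_0$. Let $M^i$ be the martingale part of $m_{t\wedge T,i}$. Set $L_n=0$ if there is no such $\tau_n$, and otherwise
\begin{align*}
L_n={}&\sup_{\tau_n\le t<T}\sigma_t(1+\|\xi_t\|)\\
&+\sum_{i:\ k_i\text{ odd}}\Big(2\sup_{t\ge\tau_n}|M^i_t-M^i_{\tau_n}|+\sum_{\tau_n\le t<T}|b_{t,i}|\one\{m_{t,i}\le h_t\}\Big).
\end{align*}
Each supremum has second moment at most $C\,\E\sum_{\tau_n\le t<T}\sigma_t^2$. By \eqref{eq:budget}, \eqref{eq:sigma} and \eqref{eq:smalldrift}, we get $\E L_n\le C(2^{-n}\Psi_0)^\nu$. So, outside an event of probability at most $C\Psi_0^{\nu-\mu}/\eta$,
\[
L_n\le\eta\,(2^{-n-1}\Psi_0)^\mu\quad\text{for all }n .
\]
Assume that these bounds hold. For $t<T$, let $n(t)$ be the largest $n$ with $\tau_n\le t$. Then $L_{n(t)}\le\eta h_t$, and in particular $\sigma_t(1+\|\xi_t\|)\le\eta h_t$.

For odd $k_i$, let $t_0\le t$ be the last time with $m_{t_0,i}>h_{t_0}$. It exists because time $0$ qualifies. Using $|b_{t_0,i}|\le\sigma_{t_0}$ for the first step, we obtain
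\[
m_{t+1,i}\ge m_{t_0,i}-L_{n(t_0)}\ge(1-\eta)h_{t_0}\ge(1-\eta)h_t>0 .
\]
Hence $G_{t+1}\le CF_{t+1}\le C\Psi_0$. Also $\sigma_{t+1}\le\alpha\Psi_0^\mu$. For small $\Psi_0$, the state at time $t+1$ is therefore in $O$. So $T=\infty$, and $m_t\to0$ by Lemma~\ref{lem:pot}.
\end{proof}

It remains to assemble the results.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Suppose that $\Pr(m_t\to0)>0$ on the original function, with $m_0\ne0$. Almost surely $m_t\neq0$ for all $t$. By Lemma~\ref{lem:local} and the Markov property, there is an initial state with non-zero mean from which, with positive probability, $m_t\to0$ and all parents and offspring stay in the neighborhood where the original and the modified function agree. Thus the modified function also admits convergence. By Lemmas~\ref{lem:T1} and~\ref{lem:T2}, the saddle is a trap. This proves the first claim. The claim for $f_{a,\mathbf k}$ follows from it and the last statement of Lemma~\ref{lem:pot}.

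(b) Let $w>0$ be small and consider the point $m$ with $m_i=w^{1/k_i}$. There $0<F\le Cw$. Since $\mu>1/q$, we also have $m_i>F^\mu$ for odd $k_i$. By continuity, there are a ball $U$ around $m$ and a number $\bar\sigma>0$ such that all states in $U\times(0,\bar\sigma)$ satisfy the hypothesis of Lemma~\ref{lem:trap} with $\Psi_0\le Cw$. For small $w$, the runs described in that lemma stay where the two functions agree, and they have probability at least $1-\varepsilon$.

Given any initial state with $f(m_0)>0$, choose $w$ so small that $f<f(m_0)$ on $U$. With positive probability $m_1\in U$. After that, any finite number of consecutive failures has positive probability, because $\{f>f(m_1)\}$ is open and contains $m_0$. So the run reaches $U\times(0,\bar\sigma)$ with positive probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply Lemma~\ref{lem:trap} to $f_0=x_1^3+x_2^2$. Since $F_t\le\min_{n\le t}\Psi_n$ and $\mu<1/2$, for small $\Psi_0$ the runs described there satisfy $|m_{t,2}|\le F_t^{1/2}\le\eta h_t$. So all their parents and offspring lie in the cone $|x_2|\le4\eta x_1$.

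Let $\chi$ be a smooth function of the polar angle that equals one on this cone and vanishes outside the cone $|x_2|<8\eta x_1$. Put
\[
f=\chi\,e^{-1/f_0}-(1-\chi)\,e^{-1/\|x\|^2},\qquad f(0)=0,
\]
where the first term is zero wherever $\chi=0$. This function is $C^\infty$, because $f_0\ge c\|x\|^3$ on the larger cone. It ranks the points of the smaller cone as $f_0$ does, so the above runs are also runs on $f$. It is negative outside the larger cone, whose angle tends to zero with $\eta$.
\end{proof}

\section{Discussion and Conclusion}

For separable saddles of finite order, the possibility of premature convergence depends only on the signs of the even terms and on three exponents. The parameter $\alpha$, the dimension and the sizes of the coefficients play no further role. The criterion cannot be checked one coordinate at a time, since the coordinates share a step size. Adding the convex term $x_3^4$ to the trap $x_1^3+x_2^2$ keeps the step size large for longer, and the resulting noise is just sufficient for escape.

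The success rate in the saddle does not decide the outcome. It tends to zero with $\sigma$ on $x_1^2-x_2^4$, whose saddle is overcome from every other starting point, and it is close to one in Corollary~\ref{cor}. What matters is the noise that accumulates during the approach.

Several questions remain open. We have not classified non-separable saddles whose leading term has non-isolated critical points, and our escape proofs give no bounds on the escape time. The threshold is also derived for isotropic mutations only. Covariance matrix adaptation can give each coordinate its own scale, so it may lead to a different criterion.

\end{document}
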